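# Limits of Uncrossing for Minimum k-Partition: Lower Bounds and an Approximation Scheme for Submodular Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The divide-and-conquer algorithms of Okumoto, Fukunaga and Nagamochi for partitioning a submodular system rest on an uncrossing inequality between partitions. We study how much this inequality can achieve by itself. Fix $k$, and consider non-negative, possibly non-additive costs on the partitions of an $n$-element set that are given by a value oracle and satisfy the inequality in every subsystem. The exact algorithm for $k=3$ remains valid for these costs. For every $k\ge4$, we prove that an exact solution needs $2^{\Omega(n)}$ queries, and that factor $1+\varepsilon$ needs $2^{\Omega(1/\varepsilon)}$ queries on instances with $O(1/\varepsilon)$ elements. We nearly match this with a randomized $(1+\varepsilon)$-approximation using $(1/\varepsilon)^{O(1/\varepsilon)}n^k$ submodular minimizations. The algorithm applies in particular to submodular systems. The lower bounds use non-additive costs and do not apply to them.

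## 1 Introduction

A *partition function* $\psi$ on a finite set $V$ assigns a non-negative real cost to every partition of $V$. Let $P$ and $Q$ be partitions that both split a set $U\subseteq V$ into components and that agree outside $U$. Choose components $A$ of $P$ and $B$ of $Q$ inside $U$, and put $N=U\setminus(A\cup B)$. Obtain $P'$ from $P$ by moving $N$ into $A$, and $Q'$ from $Q$ by moving $N$ into $B$. The *uncrossing inequality* is

$$\psi(P)+\psi(Q)\ \ge\ \psi(P')+\psi(Q'). \tag{1}$$

Amini, Mazoit, Nisse and Thomassé [1] call $\psi$ *submodular* if (1) holds whenever $U=V$; see also [10]. We call $\psi$ *hereditarily submodular* if (1) holds for every $U$. The *$k$-partition problem* asks for a cheapest partition with exactly $k$ non-empty components. Throughout, $k$ is fixed, $n=|V|$, and $\psi$ is given by a value oracle.

The main example is the cost $\sum_{S\in P}f(S)$ of a submodular system $(V,f)$, where $f$ is a non-negative submodular set function. Other examples charge each hyperedge of a hypergraph a non-decreasing concave function of the number of components it meets.

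Okumoto, Fukunaga and Nagamochi [11], extending work of Xiao [14], derived their uncrossing theorem from the case of (1) in which $Q$ has two components. By applying it to a submodular system and its subsystems, they obtained an exact algorithm for $k=3$, factor $1.5$ for $k=4$, and factor $k+1-2\sqrt{k-1}$ for $k\ge5$. Exact algorithms have since been found for $k=4$ by Hirayama et al. [7], for $k=5$ by Liu, Shi and Xu [9], and for hypergraph $k$-cut with any fixed $k$ (see [2]). For submodular systems with $k\ge6$, the best factor we know of in the literature is $2-2/k$. It follows by enumerating terminals in the algorithm of Ene, Vondrák and Wu [6], which refines that of Chekuri and Ene [3].

Submodular partition functions were introduced to study width parameters, and Škoda [13] showed that computing their width takes exponential time in the oracle model. We know of no earlier work on their $k$-partition problem.

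We show that uncrossing alone can improve the factors of [11] to $1+\varepsilon$ for every $k\ge4$, but cannot improve them to $1$. For hereditarily submodular functions, an algorithm with factor $1+\varepsilon$ and $h(\varepsilon)n^{O(1)}$ queries must have $h(\varepsilon)=2^{\Omega(1/\varepsilon)}$, and a randomized algorithm attains $h(\varepsilon)=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. Hence every polynomial-time exact algorithm for submodular systems with $k\ge4$, including those of [7, 9], must use a property beyond (1). We also show that heredity is needed, both for exactness at $k=3$ and for the approximation scheme. Table 1 collects the results.

Table 1: Approximation factors with polynomially many queries. Entries without a citation are proved here.

| | submodular systems | hereditarily submodular $\psi$ | submodular $\psi$ |
|---|---|---|---|
| $k=3$ | $1$ [11] | $1$ | none below $16/15$ |
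| $k=4,5$ | $1$ [7, 9] | $1+\varepsilon$, but not $1$ | none below $16/15$ |
| $k\ge6$ | $2-2/k$ [6], now $1+\varepsilon$ | $1+\varepsilon$, but not $1$ | none below $16/15$ |

The hard instance for $k=4$ consists of two copies of a set. Splitting both copies in the same way gives exponentially many partitions of equal cost, and any one of them can be made cheaper without violating (1). The algorithm rests on a new consequence of (1): if two regions can each be moved cheaply between the same two components, then one of the regions can itself serve as a component (Theorem 3).

Section 2 gives notation and examples, and Section 3 derives consequences of (1). Section 4 treats $k=3$. Section 5 proves the lower bound for $k\ge4$, and Section 6 presents the approximation scheme.

## 2 Preliminaries

### 2.1 Notations

We write a partition as a list of sets, ignoring empty ones, and $|P|$ is its number of components. The *trace* of $P$ on $V_0\subseteq V$ is obtained by intersecting each component with $V_0$. The indicator of a statement is $\mathbf 1(\cdot)$.

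An *uncrossing* consists of a partition $R$ of $V\setminus U$, called its *frame*, and partitions

$$P=[A,A_1,\dots,A_p]\cup R,\qquad Q=[B,B_1,\dots,B_q]\cup R$$

of $V$ in which all $A_i$ and $B_j$ are non-empty. With $N=U\setminus(A\cup B)$, it produces

$$P'=[A\cup N,A_1\setminus N,\dots,A_p\setminus N]\cup R,\qquad Q'=[B\cup N,B_1\setminus N,\dots,B_q\setminus N]\cup R.$$

Observe that

$$A_i\setminus N=A_i\cap B,\quad A_i\subseteq B\cup N,\quad B_j\setminus N=B_j\cap A,\quad B_j\subseteq A\cup N. \tag{2}$$

We allow $A$ and $B$ to be empty, whereas [10] does not. Our algorithms need (1) only for non-empty $A$ and $B$, and our hard instances satisfy it in all cases. The results therefore hold under either convention.

The *slack* of $\psi$ is the left side of (1) minus the right side. An uncrossing is *trivial* if $(P',Q')$ equals $(P,Q)$ or $(Q,P)$. It is *proper* if $A$, $B$, $N$ and all $A_i\setminus N$ and $B_j\setminus N$ are non-empty. A proper uncrossing has $p,q\ge1$, $|P'|=|P|$ and $|Q'|=|Q|$.

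For a frame $R$ and $X\subseteq U$, let $g_R(X)=\psi([X,U\setminus X]\cup R)$. We write $g$ when $U=V$. A *minimum $(s,t)$-partition computation* minimizes $g_R(X)$ subject to $S\subseteq X\subseteq U\setminus T$, for given disjoint non-empty $S,T\subseteq U$. For hereditarily submodular $\psi$ this is a submodular minimization (Theorem 2), and so takes polynomial time [12].

Both lower bounds use the following standard argument.

**Lemma 1.** *Let $\psi_X$ be an instance depending on a random parameter $X$, and let $\psi_*$ be a fixed function. Suppose that a relation "$P$ hits $X$" has these properties: $\psi_X(P)=\psi_*(P)$ unless $P$ hits $X$; every acceptable output hits $X$; and each fixed $P$ hits $X$ with probability at most $\beta$. Then a randomized algorithm making at most $t$ queries succeeds with probability at most $(t+1)\beta$.*

*Proof.* Fix the random choices and run the algorithm on $\psi_*$ for at most $t$ queries. If neither a query nor the output hits $X$, then the run on $\psi_X$ is identical and fails. ∎

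### 2.2 Submodular systems and hypergraphs as partition functions

**Lemma 2.** *Let $\varphi$ be a function on $\{1,\dots,n\}$ with increments $\Delta_t=\varphi(t+1)-\varphi(t)$, and consider an uncrossing with $|R|=r$. Suppose that $\gamma\ge0$, that $\Delta_t\ge\gamma$ for all $t$, and that $\Delta_{r+1}\ge\Delta_t+\gamma$ for all $t>r+1$. Then the slack of $P\mapsto\varphi(|P|)$ is zero if the uncrossing is trivial or proper, and at least $\gamma$ otherwise.*

*Proof.* The first assertion is clear. In the remaining case $N\ne\emptyset$. If $A,B\neq\emptyset$, then $|P'|\le|P|$ and $|Q'|\le|Q|$, and one of these is strict. By symmetry we may therefore assume $A=\emptyset$, so that $Q'=[U]\cup R$.

If $|P|=r+1$, then $P=Q'$ and $P'=[N,B]\cup R$ is a coarsening of $Q$. It differs from $Q$ because the uncrossing is not trivial, so the slack is at least $\gamma$.

Let $|P|\ge r+2$. If $B=\emptyset$, then $P'=Q'$ and the slack is at least $\Delta_{r+1}$. Otherwise $|Q|\ge r+2$ and $|P'|\le|P|+1$. The slack is then at least $\Delta_{r+1}-\Delta_{|P|}$ if $|P'|=|P|+1$, and at least $\Delta_{r+1}$ if not. ∎

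**Theorem 1.**

(i) *If $f$ is non-negative and submodular, then $f(P)=\sum_{S\in P}f(S)$ is hereditarily submodular.*

(ii) *If $\psi$ is submodular, or hereditarily submodular, on $V_0\subseteq V$, then so is the function on $V$ that evaluates $\psi$ on the trace.*

(iii) *For a hypergraph $(V,E)$, let $\varphi_e$, $e\in E$, be non-negative, non-decreasing and concave, and let $t_e(P)$ count the components of $P$ meeting $e$. Then $\sum_e\varphi_e(t_e(P))$ is hereditarily submodular.*

*Proof.* Part (i) is the calculation of [11, Theorem 4]. Lowering $f(\emptyset)$ to zero preserves submodularity and all costs. Apply submodularity to $B\cup A_1\cup\dots\cup A_{i-1}$ and $A_i$ for $i=1,\dots,p$, and sum:

$$f(B)+\sum_i f(A_i)\ \ge\ f(B\cup N)+\sum_i f(A_i\setminus N).$$

Adding the symmetric inequality gives (1). For (ii), intersecting all sets of an uncrossing with $V_0$ gives an uncrossing on $V_0$. Part (iii) follows from (ii) and Lemma 2 with $\gamma=0$. ∎

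## 3 Basic properties of partition functions

In this section $\psi$ is hereditarily submodular. To *push* a set $X$ into a component $Y$ is to replace $Y$ by $Y\cup X$ and delete $X$ from all other components.

**Theorem 2.**

(i) *Every $g_R$ is symmetric and submodular.*

(ii) *Every component $Y$ of a partition $P$ satisfies $g(Y)\le\psi(P)$.*

(iii) *Pushing $X\subsetneq V$ into $Y$ raises the cost by at most $g(X)-g(X\cap Y)$.*

*Proof.* (i) Symmetry is clear. For incomparable $S,T\subseteq U$, apply (1) to $[S,U\setminus S]\cup R$ and $[U\setminus T,T]\cup R$ with $A=S$ and $B=U\setminus T$.

(ii) By (i), $2g_R(S)=g_R(S)+g_R(U\setminus S)\ge 2g_R(U)$. Thus merging two components never raises the cost. Merge all components other than $Y$.

(iii) Apply (1) with $U=V$, $A=Y$, $Q=[V\setminus X,X]$ and $B=V\setminus X$. ∎

Part (iii) is the counterpart of the uncrossing theorem of [11].

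Say that $X\subsetneq V$ is *$\eta$-cheap over* a non-empty set $C\subseteq X$ if $g(X)\le g(S)+\eta$ whenever $C\subseteq S\subseteq X$. By Theorem 2(iii), pushing such a set into any component containing $C$ costs at most $\eta$. A pair $(X_1,X_2)$ is an *$\eta$-tie over* $(C_1,C_2)$ if each $X_i$ is $\eta$-cheap over $C_i$ and

$$X_1\cap C_2=X_2\cap C_1=\emptyset,\qquad X_1\cap X_2\ne\emptyset.$$

**Theorem 3.** *Let $P=[Y_1,\dots,Y_k]$, and let $C_i^\circ\subseteq C_i\subseteq Y_i$ for $i=1,2$. Let $(X_1,X_2)$ be an $\eta$-tie over $(C_1,C_2)$, and let $(Z_1,Z_2)$ be an $\eta$-tie over $(C_1^\circ,C_2^\circ)$ with $Z_1\cup Z_2\subseteq C_1\cup C_2$. Put $W=Y_1\cup Y_2\cup X_1\cup X_2$. Then $D=X_1\cap X_2$ or $D=Z_1\cap Z_2$ satisfies*

$$\psi([W\setminus D,\ D,\ Y_3\setminus W,\dots,Y_k\setminus W])\le\psi(P)+4\eta.$$

*Proof.* Starting from $P$, push $X_2,X_1,Z_1,Z_2$ in this order, each into the component with the same index. The first two pushes keep $C_i$ in component $i$, and all four keep $C_i^\circ$ there. Hence each push costs at most $\eta$. The result is $[S,W\setminus S]\cup R$, where $S$ is component 1 and $R=[Y_3\setminus W,\dots,Y_k\setminus W]$. Starting again from $P$, the order $X_1,X_2,Z_2,Z_1$ gives $[T,W\setminus T]\cup R$ with the same bound on the cost.

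Each vertex ends in the component of the last pushed set containing it, if there is one. The set $X_1\cap X_2$ avoids $C_1\cup C_2$, and hence $Z_1\cup Z_2$. Therefore $S\setminus T=X_1\cap X_2$ and $T\setminus S=Z_1\cap Z_2$. Submodularity of $g_R$ on $S$ and $W\setminus T$, together with symmetry, gives

$$g_R(S\setminus T)+g_R(T\setminus S)\le g_R(S)+g_R(T)\le2\psi(P)+8\eta.\qquad∎$$

Both candidates for $D$ are determined by the ties, so an algorithm can find them without knowing $P$.

## 4 The 3-partition problem

### 4.1 Exact algorithm for hereditarily submodular functions

The argument in this subsection is that of [11, 14]. We only check that it does not need additivity. A partition is *2-size* if all its components have at least two vertices.

**Theorem 4.** *A minimum 3-partition of a hereditarily submodular function can be found with $O(n^3)$ minimum $(s,t)$-partition computations.*

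*Proof.* Instances with $n\le6$ are solved by enumeration, so let $n\ge7$. A cheapest 3-partition having a singleton component is found by minimizing $g_{[\{v\}]}$ over non-empty proper subsets of $V\setminus\{v\}$, for each $v$. This takes $O(n^2)$ computations, as does finding a minimum 2-size 2-partition $[X_1,X_2]$ [11, Section 4].

Suppose that a minimum 3-partition $[Y_1,Y_2,Y_3]$ is 2-size and has no component containing $X_1$ or $X_2$. If some intersection, say $X_1\cap Y_3$, is empty, push $X_2$ into $Y_3$. Otherwise some intersection, say $X_1\cap Y_1$, has at least two vertices, and we push $X_1$ into $Y_1$. In both cases three components remain. The cost does not rise, by Theorem 2(iii) and the minimality of $[X_1,X_2]$.

It therefore suffices to recurse on the two instances obtained by shrinking $X_1$ or $X_2$ to a vertex. These are hereditarily submodular and have $n-x+1$ and $x+1$ vertices, where $2\le x=|X_1|\le n-2$. The recursion has $O(n)$ nodes. ∎

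### 4.2 Lower bound without heredity

**Theorem 5.** *Let $k\ge3$, let $m$ be a positive multiple of 4, and let $n=m+k-2$. Suppose that an algorithm achieves a factor below $16/15$, with probability at least $1/2$, for the $k$-partition problem of every submodular partition function on $n$ vertices. Then it makes at least $e^{m/8}/8-1$ queries in the worst case.*

*Proof.* First let $k=3$. Put $V=\{c\}\cup W$ with $|W|=m=4\rho$. The function

$$f(S)=m\,\mathbf 1(S\cap W\ne\emptyset)-\mathbf 1(c\in S)\,|S\cap W|$$

is non-negative and submodular. Let $\varphi(t)=t+\mathbf 1(t\ge2)$. For $\emptyset\ne X\subsetneq W$, define a discount $d$ as follows. Set $d([\{c\},W])=\rho$, and for $\emptyset\neq S\subsetneq W$ set

$$d([\{c\},S,W\setminus S])=\max\{0,\ \rho-|S\triangle X|,\ \rho-|(W\setminus S)\triangle X|\}.$$

All other partitions have $d=0$. Let $\psi_X(P)=2\rho\,\varphi(|P|)+f(P)-d(P)$.

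We verify (1) for $U=V$. Since $0\le d\le\rho$, Theorem 1(i) and Lemma 2 with $\gamma=1$ leave only proper uncrossings with, say, $d(P)>0$. Then $\{c\}$ is a component of $P$.

If $A=\{c\}$, every $B_j$ contains $c$. So $q=1$ and $B_1=\{c\}\cup N$. Thus $d(Q)=0$ and $Q'=[\{c\},W]$, and (1) follows from $d(Q')=\rho\ge d(P)$.

If $A\ne\{c\}$, then $c\in B$ and $P=[\{c\},A,W\setminus A]$, where $W\setminus A$ contains $N$ and meets $B$. Hence $d(Q)=0$ and $d(P')\ge d(P)-|N|$. Since $f(P')=f(P)$ and $f(Q')=f(Q)-|N|$, inequality (1) holds again.

Say that $P$ hits $X$ if $|P|=3$ and $d(P)>0$. The partition $[\{c\},X,W\setminus X]$ costs $15\rho$. As $f(P)\ge m(|P|-1)$, a partition with at least three components that does not hit $X$ costs at least $16\rho$.

For a uniformly random subset $X$ of $W$, Hoeffding's inequality bounds the probability that a fixed $P$ hits $X$ by $2e^{-m/8}$. Excluding $X=\emptyset$ and $X=W$ at most doubles this. Apply Lemma 1, with $\psi_*$ obtained by omitting the discounts on 3-partitions.

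For $k>3$, add $k-3$ vertices and evaluate $\psi_X$ on traces, using Theorem 1(ii). The trace of a $k$-partition has at least three components, and every 3-partition is such a trace. The same argument applies. ∎

## 5 Lower bound for the k-partition problem with k ≥ 4

### 5.1 The construction

Let $m\ge2$ and $V=L\cup L'$, where the two *sides* $L$ and $L'$ are disjoint copies of $\{1,\dots,m\}$. For $X\subseteq L$, let $X'$ be its copy in $L'$. A set is *mixed* if it meets both sides. A partition is *pure* if it has no mixed component. Define

$$f(S)=\mathbf 1(S\cap L\ne\emptyset)\,(2m-|S\cap L'|)+\mathbf 1(S\cap L'\ne\emptyset)\,(2m-|S\cap L|).$$

The first summand equals

$$m\,\mathbf 1(S\cap L\ne\emptyset)+\sum_{v\in L'}\big(\mathbf 1(S\cap(L\cup\{v\})\ne\emptyset)-\mathbf 1(v\in S)\big),$$

which is a coverage function minus a modular function. The second summand is symmetric to it. So $f$ is non-negative and submodular. Moreover,

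$$f(P)=2m|P|+\mu(P),\qquad\text{where}\quad \mu(P)=\sum_{S\in P\text{ mixed}}(2m-|S|). \tag{3}$$

Call a pure partition *aligned* if it has components $S\subseteq L$ and $T'\subseteq L'$ with $S\cup T=L$. When one side is split in two, this says that the partitions of the two sides do not cross in the sense of [11].

Fix any family $\mathcal F$ of non-empty proper subsets of $L$. The *planted* partitions are

$$P_X=[X,\ L\setminus X,\ X',\ L'\setminus X'],\qquad X\in\mathcal F.$$

Planted partitions are aligned. So are pure partitions with at most three components, since they have a whole side as a component. Put

$$d(P)=\begin{cases}2&\text{if $P$ is planted, or $P$ is pure and $|P|\le3$},\\ 1&\text{if $P$ is any other aligned partition},\\ 0&\text{otherwise.}\end{cases}$$

With $\varphi(t)=t(4m-t)$, define

$$\psi_{\mathcal F}(P)=4\varphi(|P|)+4f(P)-d(P).$$

This function is non-negative, integer-valued, and unchanged by exchanging the sides. We first treat uncrossings inside one side, where $f$ provides no slack.

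**Lemma 3.** *If a proper uncrossing has $P$ pure and $U\subseteq L$, then $d(P)+d(Q)\le d(P')+d(Q')$.*

*Proof.* All four partitions are pure and have the same trace $[T_1',\dots,T_t']$ on $L'$. If $t=1$, their discounts depend only on their numbers of components, and these are preserved. So let $t\ge2$. Then all four have at least four components.

Put $E_s=L\setminus T_s$. Each of the four partitions is aligned exactly when one of its components contains some $E_s$. Also, $E_s\cup E_u=L$ for $s\ne u$. Writing $a(\cdot)$ for the indicator of being aligned, we claim that

$$a(P)+a(Q)\le a(P')+a(Q'). \tag{4}$$

If a component of $R$ contains some $E_s$, all four terms equal one. Assume otherwise. By (2), a set contained in $A$ or in some $B_j$ lies in the component $A\cup N$ of $P'$. A set contained in $B$ or in some $A_i$ lies in the component $B\cup N$ of $Q'$. Up to exchanging $P$ and $Q$, this proves (4) except when $E_s\subseteq A$ and $E_u\subseteq B_j$ for some $s,u,j$. In that case $P'$ is aligned. Both $E_s$ and $E_u$ avoid the non-empty set $A_1\cap B$, so $s=u$. Then $E_s\subseteq A\cap B_j=B_j\setminus N$, and $Q'$ is aligned too. This proves (4).

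If neither $P$ nor $Q$ is planted, then $d=a$ on both, and the lemma follows from (4) and $d\ge a$.

By symmetry, it remains to treat planted $P$. Then $U=L$, $p=1$ and $\{E_1,E_2\}=\{A,A_1\}$. Since $A\subseteq A\cup N$ and $A_1\subseteq B\cup N$, both $P'$ and $Q'$ are aligned. This proves the lemma if $d(Q)=0$.

Suppose instead that $Q$ is aligned. The set $A_1$ meets both $B$ and $N$, so no component of $Q$ contains it. Hence one component of $Q$ contains $A$. Every $B_j$ meets $A$, so $q=1$ and $B_1=A\cup N$. Then $Q=P'$ and $Q'=P$, and equality holds. ∎

**Lemma 4.** *For every $\mathcal F$, the function $\psi_{\mathcal F}$ is hereditarily submodular.*

*Proof.* Consider a non-trivial uncrossing. The increments of $\varphi$ on $\{1,\dots,2m\}$ are strictly decreasing positive integers, so Lemma 2 applies with $\gamma=1$. Together with Theorem 1(i), it shows that the slacks of $\varphi(|\cdot|)$ and $f$ are non-negative integers. Since $0\le d\le2$, inequality (1) holds if either slack is positive. It also holds if $d(P)=d(Q)=0$.

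We may thus assume that the uncrossing is proper, that the slack of $\mu$ is zero (by (3)), and that $d(P)>0$. Then $P$ is pure, and by symmetry $A\subseteq L$.

Each vertex of $N$ lies in some $A_i$, and that $A_i$ is contained in one side and meets $B$. Consequently,

$$B\text{ meets every side that }N\text{ meets.} \tag{5}$$

In particular, $B\cup N$ is mixed exactly when $B$ is. None of the sets $A_i\setminus N$, the sets $B_j\setminus N\subseteq A$, or the components of $R$ is mixed. There are three cases.

*Case 1: $N$ meets $L'$.* Some $B_j$ meets $L'$. It also meets $A$, so it is mixed. The slack of $\mu$ is therefore at least

$$\big(|A\cup N|-|B_j|\big)+\mathbf 1(B\text{ is mixed})\,|N|.$$

Both terms are non-negative by (2), so both vanish. Thus $B_j=A\cup N$, $q=1$, and $B\cup N\subseteq L'$. It follows that $d(Q)=0$ and that $Q'=[A,U\setminus A]\cup R$ is a pure coarsening of $P$. In particular $Q'$ is aligned. If $d(P)=2$, then $|P|\le4$, so $Q'=P$ or $|Q'|\le3$. In every case $d(Q')\ge d(P)$, which gives (1).

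*Case 2: $N\subseteq L$ and $U$ meets $L'$.* Now $A\cup N\subseteq L$, so $P'$ is pure, no $B_j$ is mixed, and $U\cap L'\subseteq B$. By (5), $B$ is mixed. The slack of $\mu$ is then $|N|>0$, contrary to our assumption.

*Case 3: $U\subseteq L$.* Lemma 3 gives (1). ∎

### 5.2 Number of queries

**Theorem 6.** *Let $k\ge4$, $m\ge2$ and $n=2m+k-4$. Suppose that an algorithm finds a $(1+\frac1{96m})$-approximate $k$-partition, with probability at least $1/2$, for every integer-valued hereditarily submodular function on $n$ vertices. Then it makes at least $2^{m-2}-1$ queries in the worst case.*

*Proof.* Add $k-4$ vertices to $L\cup L'$ and evaluate $\psi_{\{X\}}$ on traces. The result is hereditarily submodular by Lemma 4 and Theorem 1(ii). Put

$$K=4\varphi(4)+32m=96m-64.$$

The trace of any $k$-partition has at least four components, and $P_X$ occurs as such a trace. By (3), a $k$-partition costs $K-2$ if its trace is $P_X$, and at least $K-1$ otherwise. Since $(1+\frac1{96m})(K-2)<K-1$, the algorithm must output a partition with trace $P_X$.

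Choose $[X,L\setminus X]$ uniformly among the $2^{m-1}-1$ two-part partitions of $L$. Say that a partition hits $X$ if its trace is $P_X$. On all other partitions, the instance agrees with the one given by $\mathcal F=\emptyset$. By Lemma 1, the number $t$ of queries satisfies $(t+1)/(2^{m-1}-1)\ge1/2$. As $t$ is an integer, $t\ge2^{m-2}-1$. ∎

An exact algorithm therefore needs $\Omega(2^{n/2})$ queries on these instances. Taking $m=\lfloor1/(96\varepsilon)\rfloor$ gives the bound $2^{\Omega(1/\varepsilon)}$ with $n=O(1/\varepsilon)$.

The instance also locates a use of additivity in [11]. The planted partition refines the minimum 2-partition $[L,L']$. In this situation, Step 5 of their algorithm MIN4PT splits the two sides independently. Here each side can be optimized efficiently once the split of the other is fixed, but optimizing both together takes exponentially many queries.

## 6 Approximation scheme for the k-partition problem

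Let $\psi$ be hereditarily submodular, let $k\ge2$ and $0<\varepsilon\le1/2$, and let $\mathrm{opt}$ be the minimum cost of a $k$-partition. Distinct *terminals* $t_1,\dots,t_k$ are *correct* if they lie in distinct components of some minimum $k$-partition. We fix $t_1$ and try all choices of the others.

### 6.1 Estimating the optimum

We use isolating cuts, as in Dahlhaus et al. [5]. For $i<k$, let $S_i$ minimize $g$ among the sets containing $t_i$ and no other terminal. Form a $k$-partition $P_0$ by assigning each vertex to the last $S_i$ containing it, or to component $k$ if there is none. Put $\lambda=\psi(P_0)/k$.

**Lemma 5.** *If the terminals are correct, then $\lambda\le\mathrm{opt}\le k\lambda$.*

*Proof.* The second inequality is clear. Take a minimum $k$-partition with $t_i\in Y_i$. By Theorem 2(ii), $g(S_i)\le g(Y_i)\le\mathrm{opt}$. Push $S_1,\dots,S_{k-1}$ in turn into their components. By Theorem 2(iii) and the minimality of $S_i$, the cost does not rise. Pushing $V\setminus\bigcup_iS_i$ into component $k$ then produces $P_0$. It costs at most $g(\bigcup_iS_i)\le\sum_ig(S_i)\le(k-1)\,\mathrm{opt}$. ∎

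If $\lambda=0$, then $P_0$ is optimal. Otherwise define

$$\eta=\frac{\varepsilon\lambda}{4k^2},\qquad \Lambda=2k^3\lambda,\qquad T=\frac\Lambda\eta=\frac{8k^5}\varepsilon,\qquad \sigma=\frac{\varepsilon\lambda}{8T},\qquad F=\frac\Lambda\sigma+1=\frac{128k^8}{\varepsilon^2}+1.$$

### 6.2 Growing the components

We grow disjoint *cores* $C_1,\dots,C_k$ and measure progress by their isolating cut values. This measure comes from parameterized algorithms for multiway cut and multiway partition [4, 8], where integrality guarantees progress at each branching. Here a vertex may be cheap for several cores, so that branching makes almost no progress. Theorem 3 lets us bound the number of such events by a function of $k$.

An *advice* consists of $k-1$ bits and a partial map $\alpha$ from $\{1,\dots,\lfloor4F\rfloor\}$ to $\{1,\dots,k\}$ defined on at most $T$ points. All unspecified choices below follow a fixed deterministic rule.

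**Algorithm GROW**

**Input:** Terminals with $\lambda>0$, an advice, and numbers $\xi_1,\dots,\xi_n\in[0,1)$.

**Output:** A $k$-partition of $V$.

**Step 1:** Set $C_l\leftarrow\{t_l\}$ for every label $l\in\{1,\dots,k\}$. All labels are *active*, and no pair of labels has a record.

**Step 2:** If the cores cover $V$, output them. Otherwise choose an uncovered vertex $v$. For each active $l$, consider the sets that contain $C_l$ and avoid all other cores. Let $\kappa_l$ be the minimum of $g$ over them, let $X_l$ minimize $g$ over those containing $v$, and put $\delta_l=g(X_l)-\kappa_l$.

**Step 3:** If two active labels $i<j$ have $\delta_i,\delta_j\le\eta$, do one of the following and return to Step 2.

- (a) If $\{i,j\}$ has no record, record $(Z_i,Z_j)=(X_i,X_j)$ for this pair. Set $C_i\leftarrow X_i\setminus X_j$ and $C_j\leftarrow X_j$.
- (b) If $\{i,j\}$ has a record $(Z_i,Z_j)$, use the next advice bit to choose $D=X_i\cap X_j$ or $D=Z_i\cap Z_j$. Set $C_i\leftarrow(X_i\cup X_j)\setminus D$ and $C_j\leftarrow D$, and make $j$ inactive.

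**Step 4:** Let $i$ be an active label minimizing $\delta_i$. *Mark* the current iteration, say the $s$-th, if $\xi_s<\delta_i/\sigma$. If it is the $a$-th marked iteration and $\alpha(a)$ is defined and active, put $l=\alpha(a)$. In all other cases put $l=i$. Set $C_l\leftarrow X_l$ and return to Step 2.

Every iteration covers $v$, so there are at most $n$ iterations. The cores remain disjoint and non-empty. A core only grows while its label stays active. In Step 3(b) this holds because $X_j$ avoids $C_i$ and $Z_j\subseteq C_j$, so that $D\cap C_i=\emptyset$.

**Lemma 6.** *Let the terminals be correct, and let $\xi_1,\dots,\xi_n$ be independent and uniform. With probability at least $1/2$, some advice makes* GROW *output a partition of cost at most $(1+\varepsilon)\,\mathrm{opt}$.*

*Proof.* We describe a guided run and then encode its choices as an advice. The run maintains a *witness*: a $k$-partition $[Y_1,\dots,Y_k]$ with $C_l\subseteq Y_l$ for every $l$, and with equality for inactive $l$. Initially the witness is a minimum $k$-partition. At termination it is the output. Note that $X_l$ is always $\delta_l$-cheap over $C_l$.

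In Step 3(a), push $X_i$ and then $X_j$ into their components of the witness. This costs at most $2\eta$. In Step 3(b), Theorem 3 applies to labels $i,j$, with $C_i^\circ,C_j^\circ$ the cores just before the record was made. Choose $D$ and the new witness as given by that theorem, at cost at most $4\eta$. The other cores avoid $X_i\cup X_j$, so they stay inside their components.

Step 3(a) occurs at most $\binom k2$ times, and Step 3(b) at most $k-1$ times. Their total cost is at most

$$(k-1)(k+4)\eta\le2k^2\eta=\varepsilon\lambda/2.$$

In a marked iteration of Step 4, choose the label $l$ with $v\in Y_l$, which is active. Call the iteration a *correction* if $l\ne i$. In an unmarked iteration, take $l=i$. In both cases push $X_l$ into $Y_l$. If $v\in Y_l$, then $g(X_l\cap Y_l)\ge g(X_l)$ by the choice of $X_l$, and the cost does not rise. Otherwise the iteration is unmarked and the cost rises by at most $\delta_i$. We then charge a *loss* of $\delta_i$.

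Abort the run as soon as the total loss exceeds $\varepsilon\lambda/2$. Before the aborting iteration, if there is one, the witness costs at most $\mathrm{opt}+\varepsilon\lambda\le2k\lambda$. By Theorem 2(ii), the potential $\Phi=\sum_{l\text{ active}}\kappa_l$ then satisfies

$$0\le\Phi\le\sum_lg(Y_l)\le2k^2\lambda.$$

Only Step 3(b) can decrease $\Phi$, because in the other steps no core loses a vertex. Hence the increases of $\Phi$ in Step 4, excluding an aborting iteration, sum to at most $k\cdot2k^2\lambda=\Lambda$.

An execution of Step 4 increases $\Phi$ by at least $\delta_l\ge\delta_i$. In a correction we have $\delta_l>\eta$, since Step 3 did not apply. Thus there are at most $T$ corrections.

Condition on the history before an execution of Step 4. The iteration is marked with probability $\pi=\min\{1,\delta_i/\sigma\}$. If $v\in Y_i$, there is neither a loss nor a correction. If $v\notin Y_i$, a correction occurs with probability $\pi$, and the expected loss is $(1-\pi)\delta_i\le\sigma\pi$. Summing over the iterations gives

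$$\mathbb E[\text{total loss}]\le\sigma\,\mathbb E[\text{number of corrections}]\le\sigma T=\varepsilon\lambda/8.$$

By Markov's inequality, the run aborts with probability at most $1/4$.

On every run, the marking probabilities sum to at most $\Lambda/\sigma+1=F$. So more than $4F$ iterations are marked with probability at most $1/4$.

With probability at least $1/2$, neither event occurs. The choices in Step 3(b), together with the positions and labels of the corrections, then form an advice that reproduces the run. Its output costs at most $\mathrm{opt}+\varepsilon\lambda\le(1+\varepsilon)\,\mathrm{opt}$. ∎

**Theorem 7.** *For a hereditarily submodular function, $k\ge2$ and $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate $k$-partition can be found with probability at least $1/2$ using*

$$(k/\varepsilon)^{O(k^5/\varepsilon)}\,n^k$$

*minimum $(s,t)$-partition computations and evaluations of $\psi$. It can be found deterministically using $n^{O(k^5/\varepsilon)}$ of them.*

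*Proof.* Draw $\xi_1,\dots,\xi_n$ once. For each of the at most $n^{k-1}$ choices of terminals, compute $P_0$ and, if $\lambda>0$, run GROW with every advice. Return the cheapest partition found. There are at most $2^k(4Fk+1)^T$ choices of advice, and each run uses at most $2kn$ computations. Lemma 6 gives the guarantee.

For the deterministic version, mark every execution of Step 4 and let $\alpha$ be a partial map on $\{1,\dots,n\}$. The guided run has no loss and at most $T$ corrections. There are at most $2^k(kn+1)^T$ choices of advice. ∎

By Theorem 1, this applies to every non-negative submodular system. For fixed $k$ and $\varepsilon$, the randomized algorithm uses $O(n^k)$ computations. The larger factors of [11] use $O(n^6)$ computations for $k=4$ and $O(n^{k^2-2k-2})$ for $k\ge5$.

## 7 Concluding remarks

For costs known only to satisfy the uncrossing inequality in every subsystem, $k=3$ is the last case that can be solved exactly with polynomially many queries. Every larger fixed $k$ admits an approximation scheme, and exponential dependence on $1/\varepsilon$ is unavoidable.

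Two questions remain. The exponents in Theorems 6 and 7 differ by a factor of order $\log(1/\varepsilon)$, and we do not know which is correct. For submodular partition functions without heredity, we do not know whether the best approximation factor grows with $k$.
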